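\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dT}{\dot T^*}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\WF}{WF}
\DeclareMathOperator{\order}{order}

\begin{document}

\title[Identification Outside the Region of Observation]
{Identification of Stochastic Hyperbolic Equations Outside the Region of Observation}
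\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A damped wave equation on a complete Riemannian manifold of dimension $d\geq2$ is driven by unobserved space-time white noise. One path of the solution is observed on an arbitrarily small open set during a fixed time $T$. For generic damping, this path determines the manifold, the metric and the damping within distance $T$ of the set, with no assumptions on the geodesics. A necessary and sufficient condition is found for two equations to generate locally equivalent measures. It shows that the potential is determined everywhere in the same region if $d\geq4$, and only through its integrals over returning geodesics if $d=2,3$. The result depends on the equation not being diagonalizable: if the damping is constant and no geodesic returns, then neither the metric nor the potential outside the set can be identified.
\end{abstract}

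\maketitle

\section{Introduction}

The simplest stochastic hyperbolic equation with unknown parameters is the damped wave equation
$$
u_{tt}=\theta_1\Delta u-\theta_2u_t+\dot W .
$$
In an inhomogeneous medium the parameters become functions:
\begin{equation}\label{eq}
u_{tt}+(-\Delta_g+q)u=-a\,u_t+\dot W,\quad 0<t<T,\qquad u(0)=u_t(0)=0.
\end{equation}
Here $(M,g)$ is a smooth complete Riemannian manifold without boundary, of dimension $d\geq2$; the damping $a$ and the potential $q$ are smooth real functions; and $W$ is a cylindrical Brownian motion on $L_2(M)$. We call $\m=(M,g,a,q)$ a {\tt model}. The evolution operator is $\A=-\Delta_g+q$ and the dissipation operator is $\B=-a$.

Liu and Lototsky \cite{LL} studied the diagonalizable case, in which all the operators have common eigenfunctions. They showed that one path on a fixed time interval gives a consistent estimator of a parameter multiplying a term $\A_1$ of $\A$ exactly when
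\begin{equation}\label{order}
\order(\A_1)\geq\frac{\order(\A)+\order(\B)-d}{2}.
\end{equation}
For a potential, this means $d\geq2$. Their estimators require the solution on all of $M$. Since waves travel, one can hope to learn about the equation at places where the solution is never seen.

In this paper, one path of $u$ is observed on $(0,T)\times\omega$, where $\omega\subset M$ is a non-empty open set. The noise is not observed, and the whole model, including the manifold, is unknown. The objectives are
\begin{itemize}
\item to decide exactly when two models can be told apart;
\item to reconstruct from the path everything that can be identified.
\end{itemize}

Identification in fixed time is classical for parabolic equations; see Huebner and Rozovskii \cite{HR} and, for non-commuting operators, Lototsky and Rozovskii \cite{LR}. For the wave equation, Ziebell \cite{Z} estimates a variable speed at the location of the sensor, and constant parameters are estimated from local or discrete data in \cite{TZ,TTZ}. Recovery of the medium away from the sensors is the subject of passive imaging, which relies on long time averages. Colin de Verdi\`ere \cite{CdV} describes such averages at high frequency. Helin, Lassas, Oksanen and Saksala \cite{HLOS} prove that one path of the undamped equation, observed on an open set for \emph{infinite} time, determines a non-trapping metric on $\R^d$, $d\geq3$, that is Euclidean outside a compact set. This is the closest earlier result. Other single-measurement theorems use a known realization of the noise \cite{HLO}, or deterministic sources of a special form \cite{ISTU,Fin}. In our setting there is nothing to average over in time, and the covariance of the observations cannot be recovered.

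By finite speed of propagation, the observations depend only on the part of the model inside
$$
\omega_T=\{y\in M:\ \dist(y,\omega)<T\}.
$$
The main assumptions concern the damping. Write $\Gamma(f,f')=g(\nabla f,\nabla f')$, and let $\G(a)$ be the smallest set of functions that contains $a$ and is closed under $\Gamma$. On an open set $O\subset M$, the damping is called
\begin{itemize}
\item {\tt non-degenerate} if the differentials of the functions in $\G(a)$ span $T_y^*M$ for a dense set of points $y\in O$;
\item {\tt asymmetric} if every isometry between open subsets of $O$ that preserves $a$ is the identity.
\end{itemize}
On a surface, for example, $a$ is non-degenerate if $da\wedge d|\nabla a|^2\neq0$ on a dense set.

For an open set $U\subset\omega$, let $\bP^U$ be the measure generated by $u$ on $(0,T)\times U$. When two models $\m_1,\m_2$ are compared, $\omega$ is a common open subset of $M_1$ and $M_2$, and all other objects carry the index of the model. The coefficients are not assumed to agree on $\omega$. The main result is as follows.

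\begin{theorem}\label{main}
Assume that $a_1$ is non-degenerate on $\omega_T^1$, and consider two conditions.
\begin{enumerate}
\item[(A)] There is a Riemannian isometry $\psi$ of $\omega^1_T$ onto $\omega^2_T$ that is the identity on $\omega$ and satisfies $a_2\circ\psi=a_1$.
\item[(B)] If $d\geq4$, then $q_2\circ\psi=q_1$ on $\omega_T^1$. If $d=2$ or $3$, then $q_2\circ\psi-q_1$ has zero integral over every geodesic segment of length less than $T$ with both ends in $\omega$.
\end{enumerate}
If {\rm(A)} and {\rm(B)} hold, then $\bP_1^U$ and $\bP_2^U$ are equivalent for every open $U\Subset\omega$. Otherwise $\bP_1^\omega$ and $\bP_2^\omega$ are mutually singular.
\end{theorem}

For generic damping, one procedure serves all models at once.

\begin{theorem}\label{recon}
\begin{enumerate}
\item For every $(M,g)$, the functions $a$ that are non-degenerate and asymmetric on $M$ form a residual subset of $C^\infty(M)$.
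\item There is a rule, depending only on $T$ and the smooth manifold $\omega$, with the following property. In every model whose damping is non-degenerate and asymmetric on $\omega_T$, with probability one, the rule computes from the observed path the triple $(\omega_T,g,a)$, up to an isometry fixing $\omega$. It also computes the integrals of $q$ over the segments described in {\rm(B)} and, if $d\geq4$, the function $q$ on $\omega_T$.
\end{enumerate}
\end{theorem}

In particular, a compact connected manifold with generic damping is determined by one path on any open set as soon as $T>\max_y\dist(y,\omega)$. This bound on $T$ cannot be lowered. Conjugate points and trapped geodesics are allowed.

If $a$ is constant, then $\A$ and $\B$ commute, and the conclusion is the opposite.

\begin{theorem}\label{diag}
Assume that $a_1$ and $a_2$ are equal to the same constant, and that $g_1=g_2$ and $q_1=q_2$ on $\omega$. Assume also that, in each model, every geodesic segment of length less than $2T$ with both ends in $\omega$ lies in $\omega$. Then $\bP_1^U$ and $\bP_2^U$ are equivalent for every open $U\Subset\omega$.
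\end{theorem}

The reason for the difference is this. The high-frequency energy that reaches $\omega$ along a geodesic at time $t$ was produced on a segment of length $t$. Its dependence on $t$ reveals the value of $a$ at the far end of the segment, although we do not know where that end is. Iterated Poisson brackets of the symbols of $\A$ and $\B$ can be computed from these values. They supply coordinates at the far end, and the metric in those coordinates. For commuting operators all the brackets vanish. The argument makes essential use of the fact that, as in \cite{LL}, the noise starts at a known time.

The covariance of the solution is computed in Section \ref{sec:sol}, and the estimators are constructed in Section \ref{sec:est}. Theorems \ref{main} and \ref{recon}(2) are proved in Section \ref{sec:gen}, and Theorem \ref{diag} in Section \ref{sec:diag}. Standard tools are stated in the Appendix.

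The following notations are used. The inner product $(\cdot,\cdot)$ of $L_2(M)$ is linear in the first argument. For an operator $B$, put $\bar Bf=\overline{B\bar f}$ and $B^\top=\bar B^*$. On a compact manifold, $\Psi^m$ is the space of classical pseudo-differential operators of order $m$, $\sigma(B)$ is the principal symbol, $\WF(B)$ is the microsupport, and $\Lambda=(1-\Delta_g)^{1/2}$. An arbitrary operator {\tt has order} $m$ if it is bounded from the Sobolev space $H^s$ to $H^{s-m}$ for all $s$. We write $B\equiv B'$ if $B-B'$ is smoothing. For families of operators, such statements are uniform on bounded time intervals. A statement holds {\tt over} $\omega$ if it holds after multiplication on both sides by arbitrary functions from $C_0^\infty(\omega)$.

The cotangent bundle without the zero section is $\dT M$. On it,
$$
p(x,\xi)=|\xi|_g,\qquad H=p^2/2,\qquad
\{f,f'\}=\partial_\xi f\cdot\partial_xf'-\partial_xf\cdot\partial_\xi f'.
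$$
The Hamiltonian flow of $p$ is $\ph_t$, so that $\partial_t(f\circ\ph_t)=\{p,f\}\circ\ph_t$. Its trajectories project to unit speed geodesics, and $\ph_t(-z)=-\ph_{-t}(z)$. Functions on $M$ are also regarded as functions on $\dT M$. For two such functions,
\begin{equation}\label{gamma}
\Gamma(f,f')=\{f,\{f',H\}\}.
\end{equation}
This identity and the set $\G(a)$ are familiar in mechanics; see McLachlan and Murua \cite{MM}.

\section{Non-Diagonalizable Stochastic Hyperbolic Equations}\label{sec:sol}

Let $\cL=\partial_t^2+a\partial_t+\A$, and let $S(t)$ be the {\tt fundamental solution}: $\cL S=0$, $S(0)=0$, $\dot S(0)=I$. The operator $S(t)$ is real and symmetric, and it enlarges supports by at most the distance $t$.

\begin{definition}
The solution of \eqref{eq} is the Gaussian field $u(t)=\int_0^tS(t-r)\,dW(r)$; that is,
$$
(u(t),f)=\int_0^t\big(dW(r),S(t-r)f\big),\qquad f\in C_0^\infty(M).
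$$
The measure $\bP^U$ is the joint distribution of the integrals of $u(t)$, $0<t<T$, against smooth densities with compact support in $U$.
\end{definition}

These integrals are continuously differentiable in $t$, so $\dot u$ is observed together with $u$.

As an example of non-degenerate damping, take the Euclidean space and $a=\frac12\sum_ic_ix_i^2$ with distinct non-zero $c_i$. Define
\begin{equation}\label{iter}
a^{(0)}=a,\qquad a^{(l+1)}=\Gamma(a,a^{(l)}).
\end{equation}
Then $a^{(l)}=\frac12\sum_ic_i(2c_i)^lx_i^2$. By the Vandermonde formula, the Jacobian of $a^{(0)},\dots,a^{(d-1)}$ is a non-zero multiple of $x_1\cdots x_d$. We use this example to show that the assumptions on $a$ are generic.

\begin{proof}[Proof of Theorem \ref{recon}(1)]
Fix a countable dense set of points $y\in M$. At each of them, $da^{(0)}\wedge\dots\wedge da^{(d-1)}$ is a polynomial in the $d$-jet of $a$. To see that it is not the zero polynomial, use normal coordinates at $y$ and take $a=\frac12\sum_ic_i(1+x_i/\varepsilon)^2$ near $y$. After rescaling, the metric converges smoothly to the Euclidean one as $\varepsilon\to0$, and the example applies. The polynomial is therefore non-zero for an open dense set of $a$. Taking the intersection over $y$, we see that non-degeneracy is a residual property.

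Suppose $a$ is preserved by a local isometry $\psi$ other than the identity. Then there are a point $y$ of the dense set and a rational $r$, less than the injectivity radius at $y$, such that $\psi$ is defined on the ball $O=B(y,r)$ and $\dist(y,\psi(y))\geq3r$. On $O$,
$$
\psi=\psi_I:=\exp_{y'}\circ I\circ\exp_y^{-1},
$$
where $y'=\psi(y)$ and $I:T_yM\to T_{y'}M$ is a linear isometry. All pairs $(y',I)$ form a manifold of dimension $d(d+1)/2$. Let $\mathcal I$ be its compact subset on which $\dist(y,y')\geq3r$ and $y'$ belongs to a given member of a compact exhaustion of $M$. It is enough to show that the closed set
$$
\{a:\ a\circ\psi_I=a\text{ on }O\text{ for some }I\in\mathcal I\}
$$
has no interior. Choose distinct $x_1,\dots,x_n\in O$ with $n>d(d+1)/2$. The image of the smooth map $I\mapsto(a(\psi_Ix_1),\dots,a(\psi_Ix_n))$ has measure zero in $\R^n$. An arbitrarily small change of $a$ inside $O$ moves $(a(x_1),\dots,a(x_n))$ off this image. The change does not affect $a(\psi_Ix_i)$ for $I\in\mathcal I$, because $\psi_I(O)\cap O=\emptyset$.
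\end{proof}

A model is called {\tt closed} if $M$ is compact; it need not be connected.

\begin{remark}\label{close}
Let $U\Subset\omega$. The closure of $U_T$ is a compact subset of $\omega_T$. Enclose it in a smooth compact domain, take the double of that domain, and extend $g,a,q$ smoothly. The result is a closed model with the same measure $\bP^U$. It has the same geodesic segments of length at most $T$ starting in $U$, and hence the same segments of length at most $2T$ with both ends in $U$. We call this {\tt closing the model around} $U$. Two models that differ on $\omega_T$ only in the potential can be closed so that they differ only in the potential.
\end{remark}

In the diagonalizable case, the solution is described by the roots of a characteristic equation. The next theorem provides a substitute. Define the attenuation and the energy density by
\begin{equation}\label{mw}
m_t=\exp\Big(-\int_0^ta\circ\ph_r\,dr\Big),\qquad w_t=\int_0^tm_r\,dr.
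\end{equation}
For random fields $X,X'$, the operator $\E[XX'^*]$ is defined by
$$
(\E[XX'^*]f',f)=\E\,(X,f)\overline{(X',f')}.
$$

\begin{theorem}\label{cov}
For a closed model there is a self-adjoint $K\in\Psi^1$, with $\sigma(K)=p$, such that
$$
G=iK-a/2\qquad\text{and}\qquad Z(t)=\dot u(t)+(a/2+iK)u(t)
$$
have the following properties.
\begin{enumerate}
\item $e^{tG}=B(t)e^{it\Lambda}$, where $B(t)\in\Psi^0$ is invertible and $|\sigma(B(t))|^2=m_t$. Consequently,
$$
\Xi(t):=\int_0^te^{rG}e^{rG^*}dr\in\Psi^0,\qquad\sigma(\Xi(t))=w_t.
$$
\item There is a $\Theta\in\Psi^{-1}$ with $\sigma(\Theta)=1/(2ip)$ such that, for $s\leq t$,
\begin{align}
C(t,s)&:=\E[Z(t)Z(s)^*]\equiv e^{(t-s)G}\,\Xi(s),\label{C}\\
\tilde C(t,s)&:=\E[Z(t)\bar Z(s)^*]\equiv e^{tG}\Theta e^{sG^\top}-e^{(t-s)G}\Theta.\label{Ct}
\end{align}
\item Let $Y\in\Psi^{-1}$ be a parametrix of $i(K+\bar K)$. Then $S(t)\equiv Y(e^{tG}-\overline{e^{tG}})$. The fields $u-Y(Z-\bar Z)$ and $\dot u-(Z+\bar Z)/2$ have the form $\int_0^tR(t-r)dW(r)$, with $R$ smoothing for the first and of order $-1$ for the second.
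\item If two closed models have the same $g$ and $a$ on $\omega$, then, over $\omega$,
$$
K_2-K_1\in\Psi^{-1},\qquad\sigma(K_2-K_1)=\frac{q_2-q_1}{2p},\qquad\Theta_2-\Theta_1\in\Psi^{-2}.
$$
If also $q_1=q_2$ on $\omega$, then $K_1\equiv K_2$, $\Theta_1\equiv\Theta_2$ and $Y_1\equiv Y_2$ over $\omega$.
\end{enumerate}
\end{theorem}

Two comments are in order before the proof.
\begin{enumerate}
\item Factoring a hyperbolic operator is a standard device \cite{Tay}, and the role of $m_t$ in the damped wave equation is well known \cite{Leb}. Formula \eqref{C} is a finite-time analogue of the stationary formula in \cite{CdV}.
\item The first term in \eqref{Ct} comes from pairs of waves that leave one point in opposite directions at time zero. It involves geodesics of length up to $2T$. A similar effect is known for quantum quenches \cite{CC}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{cov}]
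We look for a symmetric $K$ such that
\begin{equation}\label{ric}
K^2+\tfrac i2[a,K]+\tfrac14a^2-\A\equiv0.
\end{equation}
For $K=\Lambda$, the left side is a symmetric element of $\Psi^0$. If, for some symmetric $K$ with symbol $p$, the left side is $R\in\Psi^{-n}$, then subtracting $(\Lambda^{-1}R+R\Lambda^{-1})/4$ from $K$ makes it a symmetric element of $\Psi^{-n-1}$. Asymptotic summation and symmetrization give \eqref{ric}, which says that
$$
(\partial_t-G)(\partial_t+a/2+iK)=\cL+R_\infty
$$
with $R_\infty$ smoothing. Put $E(t)=\dot S(t)+(a/2+iK)S(t)$. Then $\dot E=GE+R_\infty S$ and $E(0)=I$, so that
$$
Z(t)=\int_0^tE(t-r)\,dW(r),\qquad E(t)\equiv e^{tG}.
$$

Part (1) follows from \eqref{group}, because the real part of the symbol of $G-i\Lambda\in\Psi^0$ is $-a/2$.

By the It\^o isometry,
$$
C(t,s)=\int_0^sE(t-r)E(s-r)^*dr,\qquad\tilde C(t,s)=\int_0^sE(t-r)E(s-r)^\top dr.
$$
The first equality gives \eqref{C}. Both $G$ and $G^\top$ have symbol $ip$, so $G\Theta+\Theta G^\top\equiv I$ can be solved by successive corrections. Then $\frac{d}{dr}(e^{rG}\Theta e^{rG^\top})\equiv e^{rG}e^{rG^\top}$, which gives \eqref{Ct}.

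Part (3) follows from $E-\bar E=i(K+\bar K)S$, from $\dot S=E-(a/2+iK)S$, and from $\sigma(iKY)=1/2$.

For (4), let $D=K_2-K_1$. Over $\omega$, relation \eqref{ric} implies
$$
K_2D+DK_1+\tfrac i2[a,D]\equiv q_2-q_1.
$$
If $D\in\Psi^m$ over $\omega$, then the left side is in $\Psi^{m+1}$ and has symbol $2p\,\sigma(D)$. Descending induction on $m$ proves both statements about $K$. The same argument, applied to the equations defining $\Theta$ and $Y$, proves the rest.
\end{proof}

\section{Estimation of the Symbols}\label{sec:est}

The first estimator uses no information about the model. Take a chart in $\omega$ with coordinates $x\in(-\pi,\pi)^d$ and a smooth real function $\chi$ with compact support in the chart. Define the local Fourier coefficients
$$
u_k(t)=\int u(t,x)\chi(x)e^{-ik\cdot x}dx,\qquad k\in\mathbb Z^d.
$$
For fixed $k\neq0$ and $t\in(0,T)$, put
$$
X_n=\begin{pmatrix}n\,u_{nk}(t)\\ \dot u_{nk}(t)\end{pmatrix},\qquad
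\hat J_N=\frac1N\sum_{n=1}^NX_nX_n^*.
$$
To describe the limit, write the Riemannian volume as $\varrho\,dx$, let $\check w_t(x,\xi)=w_t(x,-\xi)$, and set
$$
\Sigma_t=\frac14\begin{pmatrix}(w_t+\check w_t)/p^2&(w_t-\check w_t)/(ip)\\ i(w_t-\check w_t)/p&w_t+\check w_t\end{pmatrix},\qquad
J=\int\frac{\chi^2(x)}{\varrho(x)}\,\Sigma_t(x,k)\,dx.
$$

\begin{theorem}\label{est0}
In every model, $\E|\hat J_N-J|^2=O(1/N)$, and $\hat J_N\to J$ with probability one along $N=2^l$. A fixed countable collection of these limits determines $g$ on $\omega$ and the functions $a\circ\ph_t$ on $\dT\omega$, $0\leq t<T$.
\end{theorem}

\begin{proof}
By Remark \ref{close}, we can assume that the model is closed. We have $u_k=(u,f_k)$ with $f_k=\chi\varrho^{-1}e^{ik\cdot x}$. By Theorem \ref{cov}, $C(t,t)$ and $\overline{C(t,t)}$ are in $\Psi^0$, with symbols $w_t$ and $\check w_t$, while $\tilde C(t,t)$ has order $-1$. Now apply part (3) of that theorem. The operators $\E[uu^*]$, $\E[u\dot u^*]$, $\E[\dot u\dot u^*]$ at time $t$ belong to $\Psi^{-2}$, $\Psi^{-1}$, $\Psi^0$, up to operators of one order less, and their symbols are the corresponding entries of $\Sigma_t$. By \eqref{osc}, $\E X_nX_n^*=J+O(1/n)$.

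Parseval's identity on the cube gives
$$
\Big\|\sum_nc_nf_{nk}\Big\|_{L_2}^2+\Big\|\sum_nc_n\,nf_{nk}\Big\|_{H^{-1}}^2\leq c\sum_n|c_n|^2.
$$
Hence the norm of the covariance matrix of $(X_1,\dots,X_N)$ is bounded uniformly in $N$. By Lemma \ref{var}, the entries of $\hat J_N$ have variance $O(1/N)$. This proves the first claim, and the Borel--Cantelli lemma gives the second.

Use a countable atlas, all $k$, all rational $t$, and a countable set of functions $\chi$ whose squares approximate point masses. By continuity and homogeneity, the limits determine $\varrho^{-1}\Sigma_t$ on $\dT\omega$. The ratio of the diagonal entries is $p^2$, which gives $g$ and $\varrho$. Finally,
$$
w_t=2(\Sigma_t)_{22}+2ip\,(\Sigma_t)_{12},\qquad a\circ\ph_t=-\partial_t\ln\partial_tw_t.\qedhere
$$
\end{proof}

The second estimator measures lower-order deviations from a closed reference model $\m_1$. Let $\m_2$ be a closed model with the same $g$ and $a$ on $\omega$. A field $X$ on $M_1$ is called {\tt observable} if, for smooth $f$, the variable $(X,f)$ is the same linear functional of the observations in both models, and $\E_j[XX^*]$ is bounded on $L_2(M_1)$ for $j=1,2$.

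The main example is
$$
Z^\sharp(t)=\chi\big(\dot u(t)+(a/2+iK_1)\chi'u(t)\big),
$$
where $\chi,\chi'\in C_0^\infty(\omega)$ are real and $\chi'=1$ near $\supp\chi$. In the model $\m_j$, we have $Z^\sharp=\chi Z_j+i\chi(K_1\chi'-K_j)u$. Since $S_j$ has order $-1$, Theorem \ref{cov}(4) implies
\begin{equation}\label{sharp}
\begin{split}
\E_j[Z^\sharp(t)Z^\sharp(s)^*]&=\chi C_j(t,s)\chi+R_j,\\
\E_j[Z^\sharp(t)\bar Z^\sharp(s)^*]&=\chi\tilde C_j(t,s)\chi+\tilde R_j.
\end{split}
\end{equation}
The remainders have order $-2$, and they are smoothing if $q_1=q_2$ on $\omega$.

Let $e_n$ be the orthonormal eigenfunctions of $\Lambda=\Lambda_1$, with eigenvalues $\lambda_n$ in increasing order. For observable $X,X'$, an operator $Q\in\Psi^0(M_1)$, $\tau\in\R$, and $\nu\in\{1,2\}$, define
$$
\zeta_n=(QX,e_n)\overline{(e^{i\tau\Lambda}X',e_n)},\qquad
\hat I_N(Q)=\frac1{\ln N}\sum_{n=1}^N\frac{\lambda_n^\nu}{n}\,(\zeta_n-\E_1\zeta_n).
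$$

\begin{theorem}\label{est1}
Assume that $d\geq2\nu$ and
$$
\E_2[XX'^*]-\E_1[XX'^*]=Be^{i\tau\Lambda}+R,
$$
where $B\in\Psi^{-\nu}(M_1)$ and $R$ has order $-\nu-1$. Then, along $N=2^{l^2}$, the statistic $\hat I_N(Q)$ converges $\bP^\omega_1$-a.s.\ to zero, and $\bP^\omega_2$-a.s.\ to the mean of $\sigma(Q)\sigma(B)$ over the unit cotangent bundle. Thus countably many such limits determine $\sigma(B)$, and the two measures are singular unless $\sigma(B)=0$.
\end{theorem}

\begin{proof}
We have
$$
\lambda_n^\nu(\E_2\zeta_n-\E_1\zeta_n)=(QB\Lambda^\nu e_n,e_n)+O(1/\lambda_n).
$$
By \eqref{weyl}, the arithmetic means of this sequence converge to the mean of $\sigma(Q)\sigma(B)$, and therefore so do the logarithmic means. By Lemma \ref{var}, the variance of $\hat I_N(Q)$ in either model is at most
$$
\frac{c}{\ln^2N}\sum_{n=1}^Nn^{2\nu/d-2}=O\Big(\frac1{\ln N}\Big),
$$
because $2\nu\leq d$. It remains to apply the Borel--Cantelli lemma and to let $\sigma(Q)$ run through a countable dense set.
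\end{proof}

\section{Analysis of the Measures: Non-Degenerate Case}\label{sec:gen}

We first recover the geometry locally, then globally, and then turn to the potential. The last step shows that the observations determine nothing else.

\subsection*{The metric}
In this part we assume that the limits in Theorem \ref{est0} are the same for two models:
\begin{equation}\label{same}
g_1=g_2\ \text{ on }\omega,\qquad a_1\circ\ph_t^1=a_2\circ\ph_t^2\ \text{ on }\dT\omega,\quad0\leq t<T.
\end{equation}
On the open set $O_t=\ph_t^1(\dT\omega)\subset\dT M_1$, define $\kappa_t=\ph_t^2\circ\ph^1_{-t}$.

\begin{lemma}\label{local}
Assume \eqref{same}, and let $a_1$ be non-degenerate on $\omega_T^1$. For every $z\in\dT\omega$ and $0\leq t<T$, the map $\kappa_t$ coincides near $\ph_t^1(z)$ with the cotangent lift of a local isometry $\psi_{z,t}$ from $M_1$ to $M_2$ such that $a_2\circ\psi_{z,t}=a_1$.
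\end{lemma}

\begin{proof}
The map $\kappa_t$ is a homogeneous symplectic diffeomorphism onto its image. It therefore preserves Poisson brackets and the form $\xi\cdot dx$. Also, $H_2\circ\kappa_t=H_1$ and $a_2\circ\kappa_t=a_1$. By \eqref{gamma} and induction, for every $f_1\in\G(a_1)$ there is an $f_2\in\G(a_2)$ with $f_2\circ\kappa_t=f_1$.

Let $\zeta\in O_t$ lie over a point where $d$ of the functions $f_1$ have independent differentials. The common kernel of these differentials at $\zeta$ is the tangent space to the fiber. The corresponding functions $f_2$ have independent differentials at $\kappa_t(\zeta)$ and are constant on the fibers, so their common kernel is also the tangent space to the fiber. Thus $d\kappa_t(\zeta)$ takes vertical vectors to vertical vectors. Such points $\zeta$ are dense in $O_t$, and by continuity the conclusion holds on all of $O_t$.

Locally, then, $\kappa_t(x,\xi)=(\psi(x),\eta(x,\xi))$, where $\psi$ is a local diffeomorphism. Preservation of $\xi\cdot dx$ means that $d\psi^\top\eta=\xi$, so $\kappa_t$ is the lift of $\psi$. The equality $H_2\circ\kappa_t=H_1$ is an equality of quadratic forms on an open set of $\xi$. Hence $\psi$ is an isometry, and $a_2\circ\psi=a_1$.
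\end{proof}

\begin{remark}
The proof contains an inversion formula. Let $F=a\circ\ph_t$, which is known on $\dT\omega$ by Theorem \ref{est0}, and put
$$
y^0=F,\qquad y^{l+1}=\{F,\{y^l,H\}\}.
$$
Then $y^l=a^{(l)}\circ\ph_t$. Wherever the first $d$ functions \eqref{iter} are coordinates, $y=(y^0,\dots,y^{d-1})$ is the position of the far end of the geodesic, and the inverse metric at that point is
$$
g^{lm}(y)=\{y^l,\{y^m,H\}\}.
$$
All the brackets are computed over $\omega$.
\end{remark}

To assemble the local isometries, let $\cE$ be the space of germs of local isometries $\psi$ from $M_1$ to $M_2$ with $a_2\circ\psi=a_1$, with the usual sheaf topology. It is Hausdorff, because an isometry on a connected set is determined by one of its germs. The source and target maps $\pi_j:\cE\to M_j$ are local homeomorphisms and induce the same Riemannian metric on $\cE$. We identify $x\in\omega$ with the germ of the identity at $x$.

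The lift of an isometry commutes with the geodesic flows, and $\kappa_{t'}=\ph^2_{t'-t}\circ\kappa_t\circ\ph^1_{t-t'}$. Hence, for $t'$ near $t$, the germs $\psi_{z,t'}$ and $\psi_{z,t}$ belong to the same isometry. It follows that $t\mapsto\psi_{z,t}$, $0\leq t<T$, is the unit speed geodesic in $\cE$ with initial direction $z$. In particular, the exponential map of $\cE$ at $x\in\omega$ is defined on the open ball of radius $T$. By the Hopf--Rinow argument \cite[Chapter 7]{dC}, every point at distance less than $T$ from $x$ is joined to $x$ by a minimizing geodesic, and closed balls about $x$ of radius less than $T$ are compact. Therefore
$$
\cE_0:=\{\psi_{z,t}:\ z\in\dT\omega,\ 0\leq t<T\}=\{e\in\cE:\ \dist(e,\omega)<T\}
$$
is open, and $\pi_j(\cE_0)=\omega_T^j$. Taking $\psi=\pi_2\circ\pi_1^{-1}$, we conclude:
\begin{equation}\label{inj}
\text{if $\pi_1$ and $\pi_2$ are injective on $\cE_0$, then (A) holds.}
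\end{equation}

Injectivity does not follow from \eqref{same}, which cannot distinguish a manifold from its covering spaces. The missing information is in \eqref{Ct}.

\begin{lemma}\label{lens}
Assume that $\bP_1^\omega$ and $\bP_2^\omega$ are not singular. If $z\in\dT\omega$, $0<t<T$, and one of the points $\ph^1_{2t}(z)$, $\ph^2_{2t}(z)$ lies over $\omega$, then the two points coincide.
\end{lemma}

\begin{proof}
By Theorem \ref{est0}, \eqref{same} holds, so the models have the same $g$ and $a$ on $\omega$. By symmetry, let $z'=\ph_{2t}^1(z)$ lie over $\omega$. Closing the models around a set that contains the base points of $z$ and $z'$, and renaming that set $\omega$, we can assume that they are closed. By \eqref{Ct}, \eqref{group} and Egorov's theorem,
$$
\tilde C_j(t,t)\equiv A_je^{2it\Lambda_j}-\Theta_j,
$$
where $A_j\in\Psi^{-1}(M_j)$ is elliptic.

Suppose that $\ph_{2t}^2(z)\neq z'$. Since the flows preserve $p$, these two points are not on the same ray. Choose $Q,Q'\in\Psi^0$ with kernels compactly supported in $\omega\times\omega$, elliptic at $z$ and $z'$ respectively, such that $\ph_{2t}^2(\WF Q)\cap\WF Q'=\emptyset$. Then $QA_2e^{2it\Lambda_2}Q'$ is smoothing. Take $X=QZ^\sharp(t)$ and $X'=Q'^*\bar Z^\sharp(t)$, where $Q\chi=Q$ and $\chi Q'=Q'$. By \eqref{sharp} and Theorem \ref{cov}(4), up to an operator of order $-2$,
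$$
\E_2[XX'^*]-\E_1[XX'^*]=-QA_1\big(e^{2it\Lambda_1}Q'e^{-2it\Lambda_1}\big)e^{2it\Lambda_1}.
$$
The factor in front of the last exponential is in $\Psi^{-1}$ and has non-zero symbol at $z$. By Theorem \ref{est1} with $\nu=1$, the measures are singular, a contradiction.
\end{proof}

\begin{proposition}\label{global}
If $a_1$ is non-degenerate on $\omega^1_T$ and the measures $\bP_1^\omega$, $\bP_2^\omega$ are not singular, then {\rm(A)} holds.
\end{proposition}

\begin{proof}
Theorem \ref{est0} gives \eqref{same}, so we need only verify the hypothesis of \eqref{inj}. We adapt Klingenberg's argument for the injectivity radius \cite[Chapter 13]{dC}.

Suppose $\pi_1$ is not injective on $\cE_0$. Then, for some $x,x'\in\omega$ and $r<T$, the set
$$
\{(e,e'):\ e\neq e',\ \pi_1e=\pi_1e',\ \dist(x,e)\leq r,\ \dist(x',e')\leq r\}
$$
is not empty. It is compact, because $\pi_1$ is locally injective. Choose a pair in it that minimizes $\ell=\max(\dist(x,e),\dist(x',e'))$. We have $\ell>0$, since $\pi_1$ is injective on $\omega$.

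A small displacement of $y=\pi_1e$ moves both $e$ and $e'$ and keeps them distinct. If one of the two distances were less than $\ell$, we could decrease $\ell$ by moving $y$ back along the longer minimizing geodesic. So both distances equal $\ell$. Let $v,v'\in T_yM_1$ be the projections of the terminal unit velocities of the two minimizing geodesics. If $v+v'\neq0$, then by the first variation formula a displacement in the direction $-(v+v')$ decreases both distances. Hence $v'=-v$.

In other words, $e=\psi_{z,\ell}$ and $e'=\psi_{z',\ell}$ for unit covectors $z,z'$ with $\ph^1_\ell(z')=-\ph^1_\ell(z)$. Then $\ph^1_{2\ell}(z)=-z'$ lies over $\omega$. By Lemma \ref{lens}, $\ph^1_{2\ell}(\tilde z)=\ph^2_{2\ell}(\tilde z)$ for all $\tilde z$ near $z$. For $\zeta=\ph_\ell^1(\tilde z)$, we obtain
$$
\kappa_\ell(-\zeta)=\ph_\ell^2\big(-\ph^1_{2\ell}(\tilde z)\big)
=-\ph^2_{-\ell}\big(\ph^2_{2\ell}(\tilde z)\big)=-\ph_\ell^2(\tilde z)=-\kappa_\ell(\zeta).
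$$
The left side is given by the lift of $e'$, and the right side by the lift of $e$. Comparing base points gives $e=e'$, a contradiction. The argument for $\pi_2$ is the same, with the indices exchanged.
\end{proof}

\subsection*{The potential}
In this part, $\m_j=(M,g,a,q_j)$ are closed models that differ only in the potential. Put
\begin{gather*}
\delta=q_2-q_1,\qquad b=\frac{\delta}{2p},\qquad h_t=\int_0^tb\circ\ph_r\,dr,\\
\beta_t=-\int_0^tm_s\int_0^s\{h_r,a\circ\ph_r\}\,dr\,ds.
\end{gather*}
The function $2p\,h_t$ is the integral of $\delta$ over a geodesic segment of length $t$. Both $h_t$ and $\beta_t$ are linear in $\delta$.

\begin{lemma}\label{diff}
\begin{enumerate}
\item $e^{tG_2}-e^{tG_1}=iV(t)e^{tG_1}$, where $V(t)\in\Psi^{-1}$ and $\sigma(V(t))=h_t$.
\item $\Xi_2(t)-\Xi_1(t)$ belongs to $\Psi^{-2}$ and has symbol $\beta_t$.
\item The operators
$$
(C_2-C_1)(t,s)-iV(t-s)e^{(t-s)G_1}\Xi_1(s)\quad\text{and}\quad(\tilde C_2-\tilde C_1)(t,s)
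$$
have order $-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem \ref{cov}(4), applied on all of $M$, we have $G_2-G_1=iD$, where $D\in\Psi^{-1}$ is self-adjoint and $\sigma(D)=b$. Duhamel's formula gives (1) with
$$
V(t)=\int_0^te^{rG_2}De^{-rG_1}dr=\int_0^tB_2(r)\,e^{ir\Lambda}De^{-ir\Lambda}\,B_1(r)^{-1}dr.
$$
The symbol is $h_t$ because $\sigma(B_1(r))=\sigma(B_2(r))$ by \eqref{group}.

The operator $\dot\Xi_j=e^{tG_j}e^{tG_j^*}$ has symbol $m_t$ and satisfies $\ddot\Xi_j=G_j\dot\Xi_j+\dot\Xi_jG_j^*$. Subtracting the two equations and using $D=D^*$, we find
$$
\dot\Xi_2(t)-\dot\Xi_1(t)=\int_0^te^{rG_1}\,i[D,\dot\Xi_2(t-r)]\,e^{rG_1^*}dr\in\Psi^{-2}.
$$
Since $m_{t-r}\circ\ph_r=m_t/m_r=\exp(-\int_r^ta\circ\ph_s\,ds)$, the symbol of this operator is
\begin{align*}
\int_0^tm_r\,\{b\circ\ph_r,m_t/m_r\}\,dr&=-m_t\int_0^t\!\!\int_r^t\{b\circ\ph_r,a\circ\ph_s\}\,ds\,dr\\
&=-m_t\int_0^t\{h_s,a\circ\ph_s\}\,ds.
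\end{align*}
Integration in $t$ proves (2). Part (3) follows from (1), (2), \eqref{C} and \eqref{Ct}, because $\Theta_j\in\Psi^{-1}$ and $\Theta_2-\Theta_1\in\Psi^{-2}$.
\end{proof}

\begin{proposition}\label{pot}
With $\bP_2^\omega$-probability one, the limits of countably many statistics, constructed from $\m_1$ alone, determine
\begin{enumerate}
\item the integrals of $\delta$ over all geodesic segments of length less than $T$ with both ends in $\omega$, and hence $\delta$ on $\omega$;
\item the function $\delta$ on $\omega_T$, provided that $d\geq4$, $\delta=0$ on $\omega$, and $a$ is non-degenerate on $\omega_T$.
\end{enumerate}
In either case, $\bP_1^\omega$ and $\bP_2^\omega$ are singular unless these quantities vanish.
\end{proposition}

\begin{proof}
(1) Take $X=Z^\sharp(t)$, $X'=Z^\sharp(s)$ and $\tau=t-s$, with $0<s<t<T$. By \eqref{sharp} and Lemma \ref{diff}, Theorem \ref{est1} applies with $\nu=1$ and
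$$
\sigma(B)=i\,h_\tau\,\chi\cdot\sigma(B_1(\tau))\cdot(\chi w_s)\circ\ph_\tau.
$$
The factors $\sigma(B_1(\tau))$ and $w_s$ are known and never vanish. Using countably many $\chi,s,t$ and continuity, we recover $h_\tau(z)$ whenever $\tau<T$ and both $z$ and $\ph_\tau(z)$ lie over $\omega$. Short segments give $\delta$ on $\omega$.

(2) Take $X=X'=Z^\sharp(t)$ and $\tau=0$. The remainders in \eqref{sharp} are now smoothing, so Theorem \ref{est1} applies with $\nu=2$ and $\sigma(B)=\chi^2\beta_t$. We recover $\beta_t$ on $\dT\omega$ for $t<T$. By linearity, it remains to show that $\delta=0$ on $\omega_T$ if all these functions vanish.

In that case, two differentiations in $t$ give $\{h_t,a\circ\ph_t\}=0$ on $\dT\omega$. Also, $\{p,h_t\}=b\circ\ph_t-b$, and $b=0$ over $\omega$. Fix $t$, and consider the function $h=h_t\circ\ph_{-t}$ on the open conic set $O_t=\ph_t(\dT\omega)$. It satisfies
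$$
\{h,a\}=0,\qquad\{H,h\}=\delta/2.
$$
If $f,f'$ are functions on $M$ with $\{h,f\}=\{h,f'\}=0$, then, by \eqref{gamma} and the Jacobi identity,
$$
\{h,\Gamma(f,f')\}=\{f,\{f',\{h,H\}\}\}=-\tfrac12\{f,\{f',\delta\}\}=0.
$$
Thus $\partial_\xi h\cdot\partial_xf=\{h,f\}=0$ for every $f\in\G(a)$. By non-degeneracy, $\partial_\xi h=0$ on a dense subset of $O_t$, and hence on $O_t$. But $h$ is homogeneous of degree $-1$, so $h=-\xi\cdot\partial_\xi h=0$. We conclude that $h_t=0$ on $\dT\omega$ for all $t<T$. Then $b\circ\ph_t=\partial_th_t=0$ there, which means that $\delta=0$ on $\omega_T$.

The last assertion holds because all the limits are zero under $\bP_1^\omega$.
\end{proof}

\subsection*{Equivalence}
The following criterion does not require the manifolds to be the same. It is similar in spirit to the local quasi-equivalence of Hadamard states \cite{Ver}.

\begin{proposition}\label{equiv}
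Let two closed models have the same $g,a,q$ on $\omega$. Let $U\Subset\omega$, and let $\chi\in C_0^\infty(\omega)$ be real and equal to one near $\overline U$. If the Hilbert--Schmidt norms of
\begin{equation}\label{three}
\chi(e^{tG_2}-e^{tG_1})\chi,\qquad\chi(C_2-C_1)(t,s)\chi,\qquad\chi(\tilde C_2-\tilde C_1)(t,s)\chi
\end{equation}
are bounded for $0\leq s\leq t<T$, then $\bP_1^U$ and $\bP_2^U$ are equivalent.
\end{proposition}

\begin{proof}
Choose a smooth real $\chi_0$, equal to one on $U$, such that $\chi=1$ near $\supp\chi_0$. The commutator $L=[\cL_j,\chi_0]=-[\Delta,\chi_0]$ is a first-order differential operator supported in $\omega$, the same for both models. By Duhamel's formula on $M_1$,
$$
\chi_0S_j(t)=S_1(t)\chi_0+\int_0^tS_1(t-r)LS_j(r)\,dr.
$$
For real $f\in C_0^\infty(U)$, the stochastic Fubini theorem then gives $(u_j(t),f)=\eta_j(y_{t,f})$, where $y_{t,f}(r)=\mathbf 1_{r<t}\,S_1(t-r)f$ and
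$$
\eta_j(y)=\int_0^T(dW_j(r),\chi_0y(r))+\int_0^T(Lu_j(r),y(r))\,dr.
$$

The covariance operator of $\eta_j$ on $\mathcal H=L_2((0,T)\times M_1)$ is the sum of $\chi_0^2$ and three integral operators in time. Their kernels are $\mathbf 1_{s<t}LS_j(t-s)\chi_0$, the adjoint kernel, and $\E[Lu_j(t)(Lu_j(s))^*]$.

By Theorem \ref{cov}(4), there is one operator $Q\in\Psi^0$, with kernel compactly supported in $\omega\times\omega$, such that $Q=Q\chi$ and $LY_j\equiv Q$ for $j=1,2$. By Theorem \ref{cov}(3),
\begin{gather*}
LS_j(t)\chi_0\equiv Q\chi\big(e^{tG_j}-\overline{e^{tG_j}}\big)\chi\chi_0,\\
\E[Lu_j(t)(Lu_j(s))^*]\equiv Q\chi\big(C_j+\overline{C_j}-\tilde C_j-\overline{\tilde C_j}\big)(t,s)\chi Q^*,\quad s\leq t.
\end{gather*}
By the assumption on \eqref{three}, the covariance operators of $\eta_1$ and $\eta_2$ differ by a Hilbert--Schmidt operator on $\mathcal H$.

Let $\mathcal Q_j$ be the covariance form of $\bP_j^U$ on the linear span of the variables $(u(t),f)$. By the definition of the solution, $(u(t),f)\mapsto y_{t,f}$ is an isometry from this span, equipped with $\mathcal Q_1$, into $\mathcal H$. Hence $\mathcal Q_2-\mathcal Q_1$ is Hilbert--Schmidt relative to $\mathcal Q_1$. In particular, $\mathcal Q_2\leq c\,\mathcal Q_1$. Exchanging the models gives $\mathcal Q_1\leq c\,\mathcal Q_2$, and Theorem \ref{FH} applies.
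\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume that $\bP_1^\omega$ and $\bP_2^\omega$ are not singular. By Proposition \ref{global}, (A) holds, and we identify $\omega_T^1$ with $\omega_T^2$ through $\psi$. For $U\Subset\omega$, close the models around $U$ so that they differ only in the potential. The measures $\bP_j^U$ are not singular. By Proposition \ref{pot}(1), $\delta=q_2-q_1$ has zero integral over the segments of length less than $T$ with ends in $U$, and $\delta=0$ on $U$. If $d\geq4$, then Proposition \ref{pot}(2) gives $\delta=0$ on $U_T$. Since $U$ is arbitrary, (B) follows.

Conversely, assume (A) and (B). If $d\geq4$, then the models coincide on $\omega_T$ and the measures are equal. Let $d\leq3$ and $U\Subset U'\Subset\omega$. Close the models around $U'$ so that they differ only in the potential. By (B), applied to short segments, they agree on $U'$. Take $\chi\in C_0^\infty(U')$ equal to one near $\overline U$.

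By Lemma \ref{diff}, each operator in \eqref{three} is, up to an operator of order $-2$, either zero or of the form
$$
i\chi V(\tau)e^{\tau G_1}A\chi=i\chi V(\tau)\big(e^{\tau G_1}A\chi e^{-\tau G_1}\big)e^{\tau G_1},\qquad0\leq\tau<T,
$$
with $A=I$ or $A=\Xi_1(s)$. The factor in front of the last exponential is in $\Psi^{-1}$, and its symbol is a multiple of $h_\tau\,\chi\cdot(\chi\circ\ph_\tau)$. This product vanishes by (B). All three families \eqref{three} therefore have order $-2$, and their Hilbert--Schmidt norms are bounded because $d\leq3$. Proposition \ref{equiv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{recon}(2)]
The rule first computes the limits in Theorem \ref{est0}. Suppose that two models of the class have the same limits, so that \eqref{same} holds and Lemma \ref{local} applies. If $e,e'\in\cE_0$ have the same source, then $e'\circ e^{-1}$ is the germ of an isometry between open subsets of $\omega_T^2$ that preserves $a_2$. By asymmetry, $e=e'$. The same argument applies to the targets, and (A) follows from \eqref{inj}. Thus the limits single out $(\omega_T,g,a)$ up to an isometry fixing $\omega$.

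With probability one, the outcome of this stage is the true, non-random triple, so it can be used to construct further statistics. For each member $U$ of a fixed exhaustion of $\omega$, close the triple around $U$ and apply Proposition \ref{pot}(1) with the reference potential $q_1=0$. This gives the required integrals of $q$, and $q$ on $\omega$. If $d\geq4$, take for each $U$ a reference potential equal to $q$ on $U$, and apply Proposition \ref{pot}(2) to obtain $q$ on $U_T$. In a given model, only countably many null sets are involved.
\end{proof}

\section{Analysis of the Measures: Diagonalizable Case}\label{sec:diag}

When $a$ is constant, the energy density $w_t$ is the same at every point and in every direction. It then carries no information about the geometry.

\begin{proof}[Proof of Theorem \ref{diag}]
Choose $\chi,\chi'\in C_0^\infty(\omega)$ with $\chi=1$ near $\overline U$ and $\chi'=1$ near $\supp\chi$. By trimming the ends, the assumption on geodesics extends to segments of length $2T$. Let $F$ be the union of all geodesic segments of length at most $2T$ with both ends in $\supp\chi'$. It is a compact subset of $\omega$ and is the same in both models. Choose $\chi''\in C_0^\infty(\omega)$ equal to one near $F$, and close both models around a set $U'\Subset\omega$ that contains $\supp\chi''$.

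For constant $a$, the construction in Theorem \ref{cov} produces a real operator $K$. Then $G^\top=G$, we can take $\Theta$ to be a parametrix of $2G$, and $\Xi(s)$ is the number $\int_0^se^{-ar}dr$. Formulas \eqref{C} and \eqref{Ct} become
$$
C(t,s)\equiv\Xi(s)e^{(t-s)G},\qquad\tilde C(t,s)\equiv\Theta\big(e^{(t+s)G}-e^{(t-s)G}\big).
$$
Moreover, $\chi\Theta_j\equiv\chi\Theta_1\chi'$. By Proposition \ref{equiv}, it is enough to show that, for $0\leq\tau\leq2T$, the operator
$$
\chi'(e^{\tau G_2}-e^{\tau G_1})\chi'
=\int_0^\tau\chi'e^{(\tau-r)G_1}\,(\chi''G_2-G_1\chi'')\,e^{rG_2}\chi'\,dr
$$
is smoothing.

Since $G_1\equiv G_2$ over $U'$, the middle factor is, up to a smoothing operator, pseudo-differential with microsupport over $\supp d\chi''$. Let $\zeta$ be a point of that microsupport. The points $\ph^1_{r-\tau}(\zeta)$ and $\ph^2_r(\zeta)$ cannot both lie over $\supp\chi'$. Otherwise, by Remark \ref{close} and the assumption, the two segments would be geodesics of $\omega$. Together they would form a geodesic of length $\tau$ with ends in $\supp\chi'$, and $\zeta$ would lie over $F$, near which $d\chi''=0$. By a microlocal partition of unity and Egorov's theorem, the integrand is smoothing. This holds locally uniformly in $(\tau,r)$, and hence uniformly.
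\end{proof}

For example, let $\omega$ be the unit ball in $\R^d$. Compare the Euclidean metric with the metric $dr^2+\rho^2(r)\,g_{S^{d-1}}$, where $\rho$ is smooth, $\rho(r)=r$ for $r\leq1$, and $\rho''>0$ for $r>1$. Both metrics have non-positive curvature, so a geodesic that leaves the ball never returns. With constant damping and $q=0$, the two models generate equivalent measures on every $U\Subset\omega$, however large $T$ is. Now replace the damping with
$$
a_*(x)=1+\sum_{i=1}^dc_ix_i^2,\qquad0<c_1<\dots<c_d.
$$
By Theorem \ref{main}, the measures become singular for every $T>0$, however small the numbers $c_i$ are.

Finally, we return to the estimation of one parameter. Let $f\geq0$ be a non-zero smooth function on $\R^d$ with support in $\{1<|x|<R\}$, let $T>2R$, and consider the equations
\begin{align}
u_{tt}&=\Delta u-\theta fu-u_t+\dot W,\label{ex1}\\
u_{tt}&=\Delta u-\theta fu-a_*u_t+\dot W,\label{ex2}\\
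u_{tt}&=\Delta u-(1+\theta f)u_t+\dot W.\label{ex3}
\end{align}
The table lists the dimensions $d\geq2$ in which different values of $\theta$ generate singular measures on some $U\Subset\omega$. In neither row is the support of $f$ observed.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c c c c}
\hline
$\omega$ & Eq.~\eqref{ex1} & Eq.~\eqref{ex2} & Eq.~\eqref{ex3}\\
\hline\hline
$\{|x|<1\}$ & none & $d\geq4$ & all\\
\hline
$\{R<|x|<R+1\}$ & all & all & all\\
\hline
\end{tabular}
\end{center}

The last column follows from Theorem \ref{est0}. The other entries of the first row follow from Theorems \ref{diag} and \ref{main}, and those of the second row from Proposition \ref{pot}(1). When geodesics from $\omega$ to $\omega$ cross the potential, the answer agrees with \eqref{order}. When they do not and the damping is non-degenerate, one order is lost: for a potential $\A_1$, condition \eqref{order} is replaced with $\order(\A_1)\geq\order(\A)-d/2$.

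\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

We first collect the facts about operators on a compact manifold that were used above; see \cite{Tay} and \cite[Chapters 18 and 29]{Hor}. Symbols satisfy $\sigma(i[B,B'])=\{\sigma(B),\sigma(B')\}$ and $\sigma(\bar B)(x,\xi)=\overline{\sigma(B)(x,-\xi)}$. If $B\in\Psi^m$, $k\neq0$, and $f$ is smooth and supported in a chart, then
\begin{equation}\label{osc}
B(fe^{ink\cdot x})=n^m\sigma(B)(x,k)\,fe^{ink\cdot x}+O(n^{m-1})\quad\text{in }L_2,\quad n\to\infty.
\end{equation}

Egorov's theorem states that, for $B\in\Psi^m$, the operators $e^{it\Lambda}Be^{-it\Lambda}$ form a smooth family in $\Psi^m$, with symbol $\sigma(B)\circ\ph_t$ and microsupport $\ph_{-t}(\WF B)$. If $G=i\Lambda+G_0$ with $G_0\in\Psi^0$, then $B(t)=e^{tG}e^{-it\Lambda}$ satisfies $\dot B=B\,e^{it\Lambda}G_0e^{-it\Lambda}$ and $B(0)=I$. Solving this equation for the full symbol, term by term, gives
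\begin{equation}\label{group}
e^{tG}=B(t)e^{it\Lambda},\qquad B(t)\in\Psi^0,\qquad\sigma(B(t))=\exp\int_0^t\sigma(G_0)\circ\ph_r\,dr.
\end{equation}
In particular, Egorov's theorem also holds for conjugation by $e^{tG}$.

By Weyl's law, the eigenvalues $\lambda_n$ of $\Lambda$ grow like $n^{1/d}$, so an operator of order $-2$ is Hilbert--Schmidt when $d\leq3$. The local Weyl law states that, for $B\in\Psi^0$,
\begin{equation}\label{weyl}
\lim_{N\to\infty}\frac1N\sum_{n=1}^N(Be_n,e_n)=\int_{\{p=1\}}\sigma(B)\,d\mu,
\end{equation}
where $\mu$ is the normalized Liouville measure.

The next two results concern Gaussian variables.

\begin{lemma}\label{var}
Let $\xi,\eta$ be jointly Gaussian centered random vectors in $\mathbb C^N$ such that the matrices $\E\xi\xi^*$ and $\E\eta\eta^*$ have norm at most $c$. Then
$$
\E\Big|\sum_{n=1}^Nc_n(\xi_n\bar\eta_n-\E\xi_n\bar\eta_n)\Big|^2\leq2c^2\sum_{n=1}^N|c_n|^2.
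$$
\end{lemma}

\begin{proof}
Write $\xi=A\gamma$ and $\eta=A'\gamma$, where $\gamma$ is a real standard Gaussian vector and $\|A\|^2,\|A'\|^2\leq c$. Then $\sum_nc_n\xi_n\bar\eta_n=\gamma^\top D\gamma$ with $D=A^\top\mathrm{diag}(c_n)\bar A'$. The variance of this quadratic form is at most twice the squared Hilbert--Schmidt norm of $D$.
\end{proof}

\begin{theorem}[Feldman--H\'ajek]\label{FH}
Let a family of real random variables be centered Gaussian under two measures, with covariance forms $\mathcal Q_1,\mathcal Q_2$ on its linear span. The two distributions of the family are equivalent if and only if $c^{-1}\mathcal Q_1\leq\mathcal Q_2\leq c\,\mathcal Q_1$ for some $c>0$ and the form $\mathcal Q_2-\mathcal Q_1$ is given by a Hilbert--Schmidt operator on the completion of the span with respect to $\mathcal Q_1$.
\end{theorem}

\begin{proof}
See Ibragimov and Rozanov \cite[Chapter III]{IR}.
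\end{proof}

\end{document}
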